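# Rate-Optimal Closure of the Analytical Koopman Model of Position and Attitude Dynamics: the Asymmetric Rigid Body

Claude

*Autonomous unpublished manuscript*

## Abstract

The analytical Koopman model of Martini, Valavanis and Stefanovic lifts a rigid body to a chain of successive time derivatives and truncates the chain after $N$ links. For an asymmetric body this truncation diverges after a finite time, which does not grow with $N$. This work asks how the chain should be closed instead, and how accurate the best linear closure can be. The question is answered for every body with three distinct principal moments whose angular momentum stays below a known bound. Only the last block row of the state matrix is changed, by inserting the coefficients of a Mittag-Leffler polynomial. With the control matrix evaluated at the predicted state, the new model converges on every finite interval $[0,T]$, under integrable forces and torques, at the geometric rate $\tanh(\Lambda T/2)$. The constant $\Lambda$ is an explicit maximum of arithmetic-geometric means. For torque free motion, no predictor that is linear in the same observables has a better rate, in the worst case or in mean square. The longest worst case torque free horizon at a fixed small tolerance is $\Lambda^{-1}\log N+O(\log\log N)$. Unless the reciprocal moments are equally spaced, $\Lambda$ is strictly larger than the instability rate of the intermediate axis.

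## 1 Introduction

Koopman operator theory describes a nonlinear system through the linear evolution of functions of its state, called observables. For position and attitude dynamics, useful observables can be derived analytically [1, 2]. Martini, Valavanis and Stefanovic [3] extended this approach to the full Newton-Euler equations, without compensating the gyroscopic torque. Their observables are the successive derivatives, along the unforced motion, of the angular velocity and of the body frame position. Keeping $N$ of each and discarding the next gives a model with a nilpotent state matrix and a state dependent control matrix. In their unforced simulations, adding observables helps up to a switching time and is harmful afterwards. They propose an empirical validity interval of $5t_{lim}$, where $t_{lim}^{-1}=\|J^{-1}\|\,\|J\nu(0)\|$, $J$ is the inertia tensor and $\nu$ the angular velocity.

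Setting the next derivative to zero is, however, only one way to close the chain. It is therefore natural to ask whether the time limit belongs to the observables or to the closure, and what the best closure achieves.

The available error analyses do not settle this. Mamakoukas et al. [4] bound the error of derivative based models by the Taylor remainder, which cannot tend to zero beyond the radius of convergence. Sah and Keshavan [5] prove that no finite dimensional invariant space contains an attitude entry, and bound the residual of a fixed dictionary. The Carleman estimates of [6, 7] give geometric convergence on a limited interval, or for all times under contractivity, which a free rigid body lacks. Zhu et al. [8] remove the divergence of Carleman solutions of logistic and reaction-diffusion equations by a conformal resummation. Their method processes the solution of an unforced system and does not produce a new lifted state equation. A lower bound on the dimension, exponential in the horizon, is given for the Allen-Cahn equation in [9].

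Several ideas used below come from other fields. Mapping a strip of complex time onto a disk to obtain globally convergent series is due to Poincaré [10], and the associated polynomials are those of Mittag-Leffler [11]. The exponential cost of continuation along a strip is quantified in [12]. The link between strips and polynomial approximation with exponential weights is developed in [13]. In physics, infinite chains with linearly growing couplings and amplitudes $\tanh^n$ appear in Parker et al. [14]. Bhattacharjee et al. [15] compute the growth rate of such a chain for a classical spin from complex time singularities, and compare it with the exponent of a saddle. A horizon logarithmic in the number of derivatives is found in [16] for a Gaussian mean-field process.

In this paper, an asymmetric body with bounded angular momentum is considered, and three results are proved.

- An explicit, time invariant closure of the model of [3] converges on every finite horizon, with forces and torques included (Theorems 1 and 2).
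- For torque free motion, a lower bound with the same geometric rate holds for each such body and for every predictor that is linear in the same observables (Theorem 3).
- Together these determine the optimal torque free rate exactly, and the optimal horizon to leading order (Corollary 1).

The lower bound does not follow from the known results on general analytic functions, because the torque free motions form only a three parameter family.

Section 2 collects the notation and background. The closure is introduced in Section 3, its error is bounded in Section 4, and its optimality is proved in Section 5. Section 6 compares the formulas with the observations of [3], and Section 7 concludes.

## 2 Notation and Background Information

### 2.1 Notation

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, the maximum norm of a vector by $\|\cdot\|_\infty$, and the Jacobian by $D$. The matrix $S(a)$ is defined by $S(a)b=a\times b$. The arithmetic-geometric mean is written $\operatorname{agm}$. The letter $C$ denotes constants independent of $N$, which may change from line to line.

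Markov's inequality [17] will be used in the following form. For each compact convex set with nonempty interior there is $C$ such that every polynomial map $P$ of degree at most $n$ satisfies
$$\max\|DP\|\le Cn^2\max\|P\|,\tag{1}$$
where both maxima are taken over that set.

### 2.2 Position and Attitude Dynamics

Let $m$ be the mass, $R$ the attitude and $p$ the position. Throughout,
$$J=\operatorname{diag}(J_1,J_2,J_3),\qquad 0<J_1<J_2<J_3 .$$
With $p_0=R^\top p$, $v_0=R^\top\dot p$ and $g_0=-gR^\top\mathbf e_3$, the Newton-Euler equations give
$$\begin{aligned}
J\dot\nu&=-S(\nu)J\nu+M, &\dot p_0&=-S(\nu)p_0+v_0,\\
\dot v_0&=-S(\nu)v_0+g_0+F/m,\qquad &\dot g_0&=-S(\nu)g_0 .
\end{aligned}\tag{2}$$
The input $\zeta=(F,M)$ consists of the body frame force and torque. A bound $\Gamma>0$ on the angular momentum is fixed. The set
$$\mathcal B=\{\nu:\|J\nu\|\le\Gamma\}$$
is invariant when $M=0$.

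### 2.3 Koopman Based Model

Let $L$ be the derivative along the unforced vector field of (2). The observables of [3] are $\nu_k=L^k\nu$ and $z_k=L^kp_0$. They are polynomials of degree at most $k+1$ in $(\nu,p_0,v_0,g_0)$. From (2),
$$v_0=z_1+S(\nu)z_0,\qquad g_0=z_2+S(\nu_1)z_0+2S(\nu)z_1+S(\nu)^2z_0 .$$
Hence $X=(\nu_0,z_0,z_1,z_2)\in\mathbb R^{12}$ is a global coordinate system, in which $\nu_k$ and $z_k$ have degree at most $3(k+1)$. In these coordinates (2) reads $\dot X=f(X)+G(X)\zeta$, with $f$ and $G$ polynomial. The flow $\mathcal F_t$ of $f$ exists for all real $t$.

Put $\psi=(\nu_0,z_0)$ and $\Psi=(\psi,L\psi,\dots,L^{N-1}\psi)$. For $N\ge3$, let $\Pi$ be the coordinate projection with $\Pi\Psi(X)=X$. The lifted model, with state $x=(x_0,\dots,x_{N-1})\in(\mathbb R^6)^N$, is
$$\dot x=Ax+B(\Pi x)\zeta,\qquad x(0)=\Psi(X(0)),\qquad B=(D\Psi)\,G,\tag{3}$$
where
$$A=\begin{bmatrix}0&I_6&&\\&\ddots&\ddots&\\&&0&I_6\\-c_0I_6&-c_1I_6&\cdots&-c_{N-1}I_6\end{bmatrix}.\tag{4}$$
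The control matrix is the one given by the chain rule, and its angular velocity blocks are the matrices $J^{-1}H_k(\nu)$ of [3]. It is evaluated at the state $\Pi x$ predicted by the model, so (3) receives no information from the plant after $t=0$. For $\zeta=0$ the model makes sense for all $N\ge1$.

The numbers $c_k$ define the *closure*. The choice made in [3] is $c_k=0$.

### 2.4 Torque Free Motion

Define
$$d_1=J_1^{-1}-J_2^{-1},\qquad d_3=J_2^{-1}-J_3^{-1},\qquad d=d_1+d_3,$$
and $y=\operatorname{diag}(\sqrt{dd_1},\sqrt{d_1d_3},\sqrt{dd_3})\,J\nu$. For $M=0$,
$$\dot y_1=-y_2y_3,\qquad \dot y_2=y_1y_3,\qquad \dot y_3=-y_1y_2 .\tag{5}$$
The quantities $U=(y_1^2+y_2^2)^{1/2}$ and $V=(y_2^2+y_3^2)^{1/2}$ are conserved, and
$$U^2/d_1+V^2/d_3=d\,\|J\nu\|^2 .\tag{6}$$

System (5) is unchanged by exchanging $y_1$ with $y_3$, and by reversing the signs of any two components. Up to these symmetries, every nonconstant solution has $U\ge V>0$ and is given by Jacobi's formula
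$$y(t)=(U\operatorname{dn},\,V\operatorname{sn},\,V\operatorname{cn})\big(U(t-t_c)\big),\tag{7}$$
with modulus $V/U$. Here $t_c$ is a real zero of $y_2$, chosen nearest to the origin.

The following facts are classical [18, §§19.8, 22.4, 22.5, 22.11]. Let $K\ge\pi/2$ be the complete elliptic integral of the first kind for this modulus, and set
$$h_0=\frac{\pi}{2\operatorname{agm}(U,V)} .$$
If $U>V$, put $\Omega=\pi U/K$. Then (7) is meromorphic, with poles at $t_c+2\pi j/\Omega+(2l+1)ih_0$ for $j,l\in\mathbb Z$. The components $y_2,y_3$ change sign under a shift by $2\pi/\Omega$, and
$$y_1(t)=\frac\Omega2\sum_{n\in\mathbb Z}\frac{e^{in\Omega(t-t_c)}}{\cosh(n\Omega h_0)},\qquad|\operatorname{Im}t|<h_0 .\tag{8}$$
If $U=V$, then $y=U(\operatorname{sech},\tanh,\operatorname{sech})(U(t-t_c))$, with poles at $t_c+(2l+1)ih_0$.

By (6), the largest value of $\operatorname{agm}(U,V)$ on $\mathcal B$ is
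$$\Lambda=\Gamma\max_{0\le\phi\le\pi/2}\operatorname{agm}\big(\sqrt{dd_1}\cos\phi,\ \sqrt{dd_3}\sin\phi\big).\tag{9}$$
This constant governs all the results below. Set
$$\beta=\Lambda/2,\qquad h=\pi/(2\Lambda),\qquad\theta(t)=\tanh(\beta t).$$

Linearizing (5) shows that the steady spin about the intermediate axis with $\|J\nu\|=\Gamma$ has instability rate $\lambda=\Gamma\sqrt{d_1d_3}$. Note that $\lambda\le\Gamma d/2$, with equality exactly when $d_1=d_3$. Bounding (9) below by the geometric mean at $\phi=\pi/4$, and above by the arithmetic mean, gives
$$\lambda\le\sqrt{\lambda\,\Gamma d/2}\le\Lambda\le\Gamma d/2 .\tag{10}$$
Hence $\Lambda=\lambda$ if $d_1=d_3$, and $\Lambda>\lambda$ otherwise.

## 3 Closure of the Koopman Based Model

### 3.1 The Zero Closure

The time limit of the original model is a direct consequence of Jacobi's formula.

**Proposition 1.** *Let $\zeta=0$ and $c_k=0$, and let $\nu(0)$ not be an equilibrium. Put*
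$$\varrho=\sqrt{t_c^2+h_0^2}.\tag{11}$$
*As $N\to\infty$, the predicted angular velocity converges to $\nu(t)$ for $0\le t<\varrho$ and is unbounded for $t>\varrho$. The least value of $\varrho$ on $\mathcal B$ is $h$.*

*Proof.* The prediction is the Taylor polynomial $\sum_{k<N}\nu_kt^k/k!$, and $\varrho$ is the distance from the origin to the nearest pole of (7). The least value is attained at $y(0)=(U,0,V)$, with $(U,V)$ a maximizer in (9). ∎

### 3.2 The Mittag-Leffler Closure

The function $\tau(w)=\beta^{-1}\operatorname{artanh}w$ maps the unit disk onto the strip $|\operatorname{Im}\tau|<h$. Define polynomials $q_n$ by
$$e^{s\tau(w)}=\Big(\frac{1+w}{1-w}\Big)^{s/\Lambda}=\sum_{n\ge0}q_n(s)w^n .\tag{12}$$
These are the Mittag-Leffler polynomials [11] in the variable $s/\Lambda$. Applying $\beta(1-w^2)\partial_w$ to (12) gives
$$sq_0=\beta q_1,\qquad sq_n=\beta\big[(n+1)q_{n+1}-(n-1)q_{n-1}\big]\quad(n\ge1),\tag{13}$$
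with $q_0=1$. Therefore $\chi_n=n!\,\beta^nq_n$ is monic of degree $n$, and
$$\chi_0=1,\qquad\chi_1=s,\qquad\chi_{n+1}=s\chi_n+n(n-1)\beta^2\chi_{n-1}.$$
The proposed closure is defined by
$$s^N+c_{N-1}s^{N-1}+\dots+c_0=\chi_N(s).\tag{14}$$
For instance, when $N=5$ the last unforced equation $\dot x_4=0$ is replaced by
$$\dot x_4=-5\Lambda^2x_3-\tfrac32\Lambda^4x_1 .$$
The observables, the dimension and the control matrix are unchanged. From here on, $A$ denotes (4) with the closure (14).

### 3.3 Error Representation

Let $\xi_n$ be obtained from $q_n(s)$ by replacing each $s^k$ with $x_k$. This is an invertible triangular change of coordinates with $\xi_0=x_0$. By (13) and (14), it transforms $\dot x=Ax$ into
$$\dot\xi_0=\beta\xi_1,\qquad\dot\xi_n=\beta\big[(n+1)\xi_{n+1}-(n-1)\xi_{n-1}\big]\quad(1\le n<N),\qquad\xi_N=0 .\tag{15}$$
The equations with $n\ge1$ are skew symmetric in the variables $\sqrt n\,\xi_n$, so the spectrum of $A$ lies on the imaginary axis.

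The exact quantities $(q_n(L)\psi)(\mathcal F_tX)$, $n<N$, also satisfy (15), except that the last equation has the additional term $\beta N(q_N(L)\psi)(\mathcal F_tX)$. Let $(u_0(t),\dots,u_{N-1}(t))$ be the first row of the transition matrix of the scalar version of (15). By variation of constants, the unforced error from the initial state $X$ is
$$E_N(t,X):=\psi(\mathcal F_tX)-x_0(t)=\beta N\int_0^tu_{N-1}(t-s)\,(q_N(L)\psi)(\mathcal F_sX)\,ds .\tag{16}$$

For the infinite chain one would have $u_n=\theta^n$, as in [14]. The next lemma shows that cutting the chain costs only a linear factor, at all times.

**Lemma 1.** *For $0\le n<N$ and $t\ge0$,*
$$|u_n(t)|\le(1+N\beta t)\,\theta(t)^n .$$

*Proof.* The row $u$ solves the transposed system
$$u_0=1,\qquad\dot u_n=\beta n(u_{n-1}-u_{n+1})\quad(1\le n<N),\qquad u_N=0,\tag{17}$$
with $u_n(0)=0$ for $n\ge1$. In particular $u_n=(\beta t)^n+O(t^{n+1})$ as $t\to0$, for $n<N$. The case $N=1$ is trivial, so let $N\ge2$.

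For $t>0$ put $b_n=u_n\theta^{-n}-1$, so that $b_0=0$ and $b_N=-1$. Since $\dot\theta=\beta(1-\theta^2)$,
$$\dot b_n=\beta n\big[\theta^{-1}b_{n-1}-\theta b_{n+1}-(\theta^{-1}-\theta)b_n\big],\qquad1\le n<N .$$
The function $W=\sum_{n=1}^{N-1}b_n^2/n$ tends to zero as $t\to0$, and
$$\tfrac12\dot W=\beta(\theta^{-1}-\theta)\Big[\sum_{n=1}^{N-2}b_nb_{n+1}-\sum_{n=1}^{N-1}b_n^2\Big]+\beta\theta\,b_{N-1}.$$
The bracket is nonpositive and $0<\theta<1$, so $\tfrac12\dot W\le\beta\sqrt{NW}$. Thus $\sqrt W\le\sqrt N\beta t$, and $|b_n|\le\sqrt{nW}\le N\beta t$. ∎

## 4 Boundary Analysis

### 4.1 Attitude Dynamics

By (16), it remains to bound $q_N(L)\psi$. This requires an estimate of the motion in complex time.

**Lemma 2.** *Every torque free motion with $\nu(0)\in\mathcal B$ is holomorphic in the strip $|\operatorname{Im}t|<h$. For real $t$ and $|\sigma|<h$,*
$$\|y(t+i\sigma)\|_\infty\le2\Gamma d+\frac2{h-|\sigma|}.\tag{18}$$

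*Proof.* By (6), $U,V\le\Gamma d$, which settles the constant solutions. Otherwise use (7), and note that $h_0\ge h$.

If $U>V$, then (8) and $\Omega\le2U$ give
$$|y_1(t+i\sigma)|\le\frac\Omega2+2\Omega\sum_{n\ge1}e^{-n\Omega(h_0-|\sigma|)}\le U+\frac2{h_0-|\sigma|}.$$
If $U=V$, the same bound holds because
$$|y_1(t+i\sigma)|\le\frac U{\cos U\sigma}\le\frac{\pi/2}{h_0-|\sigma|}.$$
The identities $y_2^2=U^2-y_1^2$ and $y_3^2=y_1^2-(U^2-V^2)$ persist in the strip. They give $|y_2|,|y_3|\le|y_1|+U$. ∎

**Theorem 1.** *Let $\zeta=0$ and $\nu(0)\in\mathcal B$, and let $\hat\nu$ be the angular velocity predicted with the closure (14). For all $N\ge1$ and $t\ge0$,*
$$\|J(\nu(t)-\hat\nu(t))\|\le\frac{16\,d}{\sqrt{d_1d_3}}\;\Gamma\,N^3(1+\beta t)^2\,\theta(t)^N .\tag{19}$$

*Proof.* Substitute $\tau(w)$ into the Taylor series of the motion. By (12), $q_N(L)y$ is the coefficient of $w^N$ in $y(\tau(w))$, a function holomorphic in the unit disk.

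On the circle $|w|=r:=N/(N+1)$ one has $|\operatorname{Im}\operatorname{artanh}w|\le\arctan r$. Hence
$$h-|\operatorname{Im}\tau(w)|\ge\frac{\pi/4-\arctan r}{\beta}\ge\frac1{\Lambda(N+1)},\qquad|\tau(w)|\le\frac{\log(2N+1)}\Lambda .\tag{20}$$
Cauchy's estimate, together with $r^{-N}\le e$, (18) and (10), shows that on $\mathcal B$
$$\|q_N(L)y\|_\infty\le e\big(2\Gamma d+2\Lambda(N+1)\big)\le4e\,\Gamma d\,N .$$
The linear map $y\mapsto J\nu$ satisfies $\|J\nu\|\le\sqrt{2/(d_1d_3)}\,\|y\|_\infty$, and $4e\sqrt2<16$.

Since $\mathcal B$ is invariant, (16) and Lemma 1 now bound the left side of (19) by
$$\frac{16\,d\,\Gamma N}{\sqrt{d_1d_3}}\cdot N\beta t\,(1+N\beta t)\,\theta(t)^{N-1}.$$
Finally, $1+N\beta t\le N(1+\beta t)$ and $\beta t\le(1+\beta t)\tanh\beta t$. ∎

### 4.2 Complete Dynamics with Inputs

The same rate holds for the position observables, and it is not degraded by the inputs.

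**Theorem 2.** *Fix $T>0$, $\rho>0$ and $0<\Gamma'<\Gamma$. There are constants $C$ and $N_0$, and an exponent $\kappa$ depending only on $J$, with the following property. Let $X$ be any solution of (2) such that*
$$\|X(0)\|\le\rho,\qquad\int_0^T\|\zeta\|\,dt\le\rho,\qquad\max_{[0,T]}\|J\nu\|\le\Gamma' .$$
*Then for $N\ge N_0$ the model (3) with the closure (14) has a unique solution on $[0,T]$, and*
$$\max_{[0,T]}\|\Pi x-X\|\le CN^\kappa\tanh^N(\Lambda T/2).\tag{21}$$

The momentum hypothesis holds whenever $\|J\nu(0)\|+\int_0^T\|M\|\,dt\le\Gamma'$. Thus any initial state and integrable input are covered by a suitable choice of $\Gamma$.

*Proof.* By (2), the norms of $p_0,v_0,g_0$ are bounded on $[0,T]$, uniformly over the solutions considered. Choose a closed ball $\mathcal Z\subset\mathbb R^9$ so large that these solutions keep a fixed positive distance from the complement of $\mathcal D=\mathcal B\times\mathcal Z$. Choose a second closed ball $\mathcal Z'$ such that $\mathcal F_t\mathcal D\subset\mathcal D':=\mathcal B\times\mathcal Z'$ for $0\le t\le T$.

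*Step 1: the neglected observable.* Along an unforced motion starting in $\mathcal D'$,
$$p_0(\tau)=\Phi(\tau)\big(p_0(0)+\tau v_0(0)+\tfrac12\tau^2g_0(0)\big),\qquad\dot\Phi=-S(\nu)\Phi,\quad\Phi(0)=I_3 .$$
The equation for $\Phi$ is linear, so by Lemma 2 its solution is holomorphic in the strip. Moreover $\Phi$ is orthogonal on the real axis. By (18),
$$\|S(\nu(t+i\sigma))\|\le C+\frac{\kappa_0}{h-|\sigma|},$$
where $\kappa_0\ge1$ depends only on $J$. Gronwall's inequality on vertical segments gives $\|\Phi(t+i\sigma)\|\le C(h-|\sigma|)^{-\kappa_0}$.

Cauchy's estimate on the circle used in (20) then bounds $q_N(L)\psi$ on $\mathcal D'$ by $CN^{\kappa_0+1}$. This polynomial has degree at most $3(N+1)$ in $X$. By (1), its Jacobian is bounded on $\mathcal D'$ by $CN^{\kappa_0+3}$.

*Step 2: the unforced flow and its Jacobian.* Let $N\ge3$ and $P_t(X)=\Pi e^{tA}\Psi(X)$. In the unforced model, $x_1=\dot x_0$ and $x_2=\ddot x_0$. Hence each component of $\mathcal F_t-P_t$ is a component of $\partial_t^jE_N$ for some $j\le2$.

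Since $u_{N-1}(0)=\dot u_{N-1}(0)=0$, these derivatives are given by (16) with $u_{N-1}^{(j)}$ in place of $u_{N-1}$. By (17) and Lemma 1,
$$|u_{N-1}^{(j)}(t)|\le(2\beta N)^j(1+N\beta t)\,\theta(t)^{N-1-j}.$$
Differentiation in $X$ introduces the factor $D\mathcal F_s$, which is bounded on $[0,T]\times\mathcal D$. With $\kappa=\kappa_0+7$, Step 1 therefore gives
$$\delta_N:=\max_{[0,T]\times\mathcal D}\big(\|\mathcal F_t-P_t\|+\|D\mathcal F_t-DP_t\|\big)\le CN^\kappa\theta(T)^N .$$

*Step 3: the inputs.* The polynomial system (3) has a unique local solution. Write $\hat X=\Pi x$. Variation of constants gives
$$\hat X(t)=P_t(X(0))+\int_0^t(DP_{t-s}\,G)(\hat X(s))\,\zeta(s)\,ds .$$
Differentiating $s\mapsto\mathcal F_{t-s}(X(s))$ gives Alekseev's formula [19] for the plant,
$$X(t)=\mathcal F_t(X(0))+\int_0^t(D\mathcal F_{t-s}\,G)(X(s))\,\zeta(s)\,ds .$$
The maps $D\mathcal F_t\,G$, $0\le t\le T$, are uniformly Lipschitz on $\mathcal D$. As long as $\hat X$ stays in $\mathcal D$, subtraction gives
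$$\|\hat X(t)-X(t)\|\le C\delta_N+C\int_0^t\|\hat X-X\|\,\|\zeta\|\,ds .$$
Hence $\|\hat X-X\|\le C\delta_N$ by Gronwall's inequality.

For large $N$ this is less than the distance from $X$ to the complement of $\mathcal D$, so $\hat X$ cannot leave $\mathcal D$. The term $B(\hat X)\zeta$ in (3) is then integrable, so $x$ exists on all of $[0,T]$. ∎

## 5 Optimality Analysis

In this section $\zeta=0$. The least worst case error of a predictor that is linear in the observables is
$$\mathcal E_N(t)=\inf_{C_0,\dots,C_{N-1}\in\mathbb R^{3\times3}}\ \max_{\nu(0)\in\mathcal B}\Big\|J\Big(\nu(t)-\sum_{k<N}C_k\,\nu_k(\nu(0))\Big)\Big\| .$$
The matrices $C_k$ may depend arbitrarily on $t$, $J$ and $\Gamma$. Thus $\mathcal E_N$ is a lower bound for every linear model on $\nu_0,\dots,\nu_{N-1}$, whether its state matrix is constant, time varying, or fitted to data.

### 5.1 Polynomial Observables

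A first bound comes from the separatrix. It applies to all polynomial dictionaries.

**Proposition 2.** *For $t>0$ and every polynomial map $Q:\mathbb R^3\to\mathbb R^3$ of degree at most $N$,*
$$\max_{\nu(0)\in\mathcal B}\|J(\nu(t)-Q(\nu(0)))\|\ge\Gamma\tanh^N(\lambda t/2).$$

*Proof.* The curve $y=\lambda(\sin\phi,\cos\phi,\sin\phi)$ is invariant under (5) and lies on $\|J\nu\|=\Gamma$. On it, the second component of $J\nu$ is $\Gamma\eta$, where $\eta=\cos\phi$ satisfies $\dot\eta=\lambda(1-\eta^2)$. With $\alpha=\coth\lambda t$,
$$\eta(t)=\alpha-\frac{\alpha^2-1}{\alpha+\eta(0)} .$$
On this curve, the second component of $JQ$ is a trigonometric polynomial in $\phi$ of degree at most $N$. Taking its even part does not increase the error, and leaves a polynomial in $\eta(0)$ of degree at most $N$.

By a theorem of Chebyshev [20], for $\alpha>1$ the least uniform error in approximating $1/(\alpha+\eta)$ on $[-1,1]$ by such polynomials is $(\alpha-\sqrt{\alpha^2-1})^N/(\alpha^2-1)$. Finally, $\alpha-\sqrt{\alpha^2-1}=\tanh(\lambda t/2)$. ∎

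If $d_1=d_3$, then $\lambda=\Lambda$. In that case the $3N$ attitude observables of [3], closed by (14), attain the best rate available from all $\binom{N+3}3$ monomials of degree at most $N$.

### 5.2 Derivative Observables

If $d_1\ne d_3$, the separatrix does not give the sharp bound for the chain. The sharp bound comes from a periodic motion and its slower copies.

**Theorem 3.** *There is $c_J>0$, depending only on $J$, such that for all $N\ge1$ and $t>0$,*
$$\mathcal E_N(t)\ge\frac{c_J\,\Gamma\,\theta(t)^{N+1}}{(1+Ne^{-\Lambda t})^2}.\tag{22}$$

*Proof.* Since $\nu_k$ has degree $k+1$, Proposition 2 settles the case $d_1=d_3$. Assume $d_1\neq d_3$.

The scaling $\nu(t)\mapsto a\nu(at)$ shows that $\mathcal E_N(t)/\Gamma$ depends only on $J$, $N$ and $\Gamma t$. It is therefore enough to treat the value of $\Gamma$ for which $\Lambda=2$, $\beta=1$ and $h=\pi/4$. All constants below depend only on $J$.

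A maximizer $(U,V)$ in (9) has $U,V>0$. It also has $U\ne V$, since otherwise (6) would give $\Lambda=U=\lambda$. Suppose $U>V$; in the other case the roles of $y_1$ and $y_3$ are exchanged. Let $y^*$ be the periodic solution (7) with these values and $t_c=0$. For this solution $h_0=h$.

*Step 1: a bound at every frequency.* Take a predictor with worst case error $\varepsilon$. In the coordinates $y$, its first row consists of polynomials $Q_1,Q_2,Q_3$ of degree less than $N$. Every motion $y(s)$ in $\mathcal B$ satisfies
$$\Big|y_1(t)-\sum_{j=1}^3\big(Q_j(\partial_s)y_j\big)(0)\Big|\le C\varepsilon .$$
Apply this to $y(s)=a\,y^*(as+\sigma)$, with $0<a\le1$ and $\sigma\in\mathbb R$. The expression inside the modulus has period $4\pi/\Omega$ in $\sigma$, and its Fourier coefficients are bounded by $C\varepsilon$.

The components $y_2^*,y_3^*$ change sign under a shift by $2\pi/\Omega$, so they do not contribute to the coefficient of $e^{in\Omega\sigma}$. By (8),
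$$\frac{a\Omega}{2\cosh(n\Omega h)}\,\big|e^{ian\Omega t}-Q_1(ian\Omega)\big|\le C\varepsilon,\qquad n\in\mathbb Z .$$
Given a real $\omega\ne0$, choose $n$ of the same sign with $|n|=\lceil|\omega|/\Omega\rceil$, and put $a=\omega/(n\Omega)$. Since $|n|\Omega\le|\omega|+\Omega$, it follows that
$$|\omega|\,\big|e^{i\omega t}-Q_1(i\omega)\big|\le C\varepsilon\,(1+|\omega|)\,e^{h|\omega|},\qquad\omega\in\mathbb R .\tag{23}$$

*Step 2: a test function.* Define the Schwartz function
$$\varphi(s)=(s-t)\,e^{-(s-t)^2}\tanh^{N+1}s=\int_{\mathbb R}\hat\varphi(\omega)e^{i\omega s}\,d\omega .$$
Its derivatives of order at most $N$ vanish at $s=0$, and $\varphi'(t)=\theta(t)^{N+1}$. The polynomial $sQ_1(s)$ has degree at most $N$. Therefore, by (23),
$$\theta(t)^{N+1}=\int_{\mathbb R}i\omega\big(e^{i\omega t}-Q_1(i\omega)\big)\hat\varphi\,d\omega\le C\varepsilon\int_{\mathbb R}(1+|\omega|)e^{h|\omega|}|\hat\varphi|\,d\omega .\tag{24}$$

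The function $\varphi$ is holomorphic near the closed strip $|\operatorname{Im}s|\le h$ and has Gaussian decay in it. Shifting the contour shows that $e^{\mp h\omega}\hat\varphi$ is the transform of $\varphi(\cdot\pm ih)$. Since $(1+|\omega|)^{-1}$ is square integrable, the Cauchy-Schwarz inequality and Plancherel's theorem bound the last integral in (24) by
$$C\sum_\pm\sum_{j=0}^2\big\|\varphi^{(j)}(\cdot\pm ih)\big\|_{L^2(\mathbb R)} .\tag{25}$$

On the lines $s=\sigma\pm i\pi/4$, the function $\tanh s$ has modulus one and logarithmic derivative $\mp2i\operatorname{sech}2\sigma$. Hence the derivatives of $\tanh^{N+1}s$ of order at most two are bounded there by
$$C(1+N\operatorname{sech}2\sigma)^2\le C(1+Ne^{-2t})^2e^{4|\sigma-t|}.$$
The Gaussian factor in $\varphi$ absorbs $e^{4|\sigma-t|}$, so (25) is at most $C(1+Ne^{-2t})^2$. Inserting this in (24) proves (22). ∎

### 5.3 Optimal Rate and Horizon

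The *horizon* of a model at tolerance $\varepsilon$ is the supremum of the times $T$ such that $\|J(\nu-\hat\nu)\|\le\varepsilon\Gamma$ on $[0,T]$ for all $\nu(0)\in\mathcal B$.

**Corollary 1.** *For torque free motion of a body with $J_1<J_2<J_3$, the following hold.*

*(i) For every $t>0$,*
$$\lim_{N\to\infty}\mathcal E_N(t)^{1/N}=\tanh(\Lambda t/2),$$
*and the closure (14) attains this rate.*

*(ii) Statement (i) remains true if the maximum over $\mathcal B$ is replaced by the root mean square with respect to volume on $\mathcal B$.*

*(iii) Fix $0<\varepsilon<c_Je^{-4}/4$. Every linear model on $\nu_0,\dots,\nu_{N-1}$ has horizon at most $\Lambda^{-1}\log(N+1)$. For all large $N$, the closure (14) has horizon at least $\Lambda^{-1}\log\big(N/(2\log N)\big)$.*

*Proof.* Part (i) follows from (19) and (22).

For (ii), the upper bound follows from (19). For the lower bound, let $Q$ be a predictor of order $N$ with root mean square error $\varepsilon_N$. Let $P$ be the predictor given by the closure of order $2N$, whose maximum error is $\delta=O(N^3\theta^{2N})$. By (1), the polynomial $J(Q-P)$ has norm at least half its maximum on a subset of $\mathcal B$ of volume at least $N^{-6}/C$. Its maximum is therefore at most $CN^3$ times its root mean square. Hence
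$$\mathcal E_N(t)\le CN^3(\varepsilon_N+\delta)+\delta ,$$
and (22) gives $\varepsilon_N\ge N^{-5}\theta^N/C$ for large $N$.

For (iii), first take $e^{\Lambda t}=N+1$. Then $\theta^{N+1}=(N/(N+2))^{N+1}\ge e^{-4}$, so (22) gives $\mathcal E_N(t)>\varepsilon\Gamma$. Next take $e^{\Lambda t}=N/(2\log N)$. Since $\theta\le\exp(-2e^{-\Lambda t})$, one has $\theta^N\le N^{-4}$. The right side of (19), which increases with $t$, then tends to zero as $N\to\infty$. ∎

## 6 Case Studies

The values in this section are evaluations of (9) and (11). No simulation is involved.

**The switching time.** For the inertia $\operatorname{diag}(0.0131,0.020,0.0234)$ used in [3], and an initial angular velocity with equal components, (11) gives $\varrho\approx9.3\,t_{lim}$. This agrees with the switching time of about $9\,t_{lim}$ reported there.

**The empirical validity interval.** Since $d<\|J^{-1}\|$, Proposition 1 and (10) give $\varrho>\pi\,t_{lim}$ for every asymmetric body. The factor $5$, however, is not always safe. For the flat body $J=\operatorname{diag}(1,3,4)$ with $J\nu(0)=(4/5,0,3/5)$,
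$$t_{lim}=1,\qquad t_c=0,\qquad U=2\sqrt2/5,\qquad V=3/20 .$$
Two steps of the mean iteration give $\operatorname{agm}(U,V)>0.3228$, so $\varrho<4.87\,t_{lim}$.

**A nearly symmetric quadrotor.** The quadrotor of [3] has two equal moments. If one of them is changed by less than one percent, so that $J=\operatorname{diag}(0.0131,0.0132,0.0234)$, then $\lambda\approx4.37\,\Gamma$ in SI units. Taking $\phi=\pi/3$ in (9) gives $\Lambda>11.4\,\Gamma$. An estimate $\lambda^{-1}\log N$ based on the intermediate axis instability would therefore overstate the asymptotic horizon by a factor greater than $2.6$.

## 7 Conclusions

For an asymmetric rigid body, the finite validity interval of the analytical Koopman model of [3] is caused by its closure. Given a bound on the angular momentum, changing one block row of the state matrix makes the same observables converge on every finite horizon, under integrable forces and torques. For torque free motion, the resulting rate $\tanh(\Lambda t/2)$ and the leading term $\Lambda^{-1}\log N$ of the horizon cannot be improved by any linear model on these observables.

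The polynomial factors in the bounds have not been optimized. It is left open whether the $\log\log N$ term in the horizon can be removed, and whether Theorem 2 persists when the control matrix is computed from all the lifted coordinates rather than from the predicted state.
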